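\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\supp}{supp}

\title[Legendre and Weierstrass conditions of variable order]
{Legendre and Weierstrass conditions for fractional Herglotz variational problems of variable order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Herglotz problems with free terminal time and $C^1$ trajectories, depending on a combined Caputo derivative of variable order. Suppose that each order is H\"older continuous, with exponent $\sigma>0$ in at least one of its two variables, and let $\mu(t)$ be the largest diagonal value of the orders present. We prove that, wherever $\mu(t)+\sigma>1/2$, strong minimizers satisfy Weierstrass's condition and, for $C^2$ Lagrangians, weak minimizers satisfy Legendre's condition. The second statement also holds for merely continuous orders, with $\sigma=0$. Counterexamples with the left derivative show that both ranges are exact: Legendre's condition can fail at a global minimizer whenever $\mu+\sigma\le 1/2$, and Weierstrass's condition can fail for continuous orders with any constant value of $\mu$. Two examples illustrate the use of the conditions.
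\end{abstract}

\maketitle

\section{Introduction}

A fractional derivative averages the velocity of a trajectory against a singular kernel, and its order measures how quickly the influence of distant times fades. Samko and Ross \cite{SR} allowed this order to vary, so that the memory of a system can change while it evolves. A calculus of variations for such operators is developed in \cite{book}. Its central object is the combined Caputo derivative, a linear combination of a left and a right derivative, which was studied for constant orders in \cite{MT}.

In the variational problem of Herglotz \cite{Herglotz}, the cost is the final value of the solution of a differential equation, and this makes room for dissipation. Almeida and Malinowska \cite{AM} treated the problem with Caputo derivatives. Tavares, Almeida and Torres \cite{TAT} obtained Euler--Lagrange equations and transversality conditions for the combined derivative of variable order, with free terminal time. Other kernels and distributed orders were considered later \cite{CAM,GTT,ZYZ}. The necessary conditions in these works come from the first variation, so they do not distinguish a minimizer from any other stationary trajectory. Classically, that is the role of the conditions of Legendre and Weierstrass. For one-sided derivatives of constant order, Legendre's condition is studied in \cite{BF,LT,YYM1}, Weierstrass's condition in \cite{YYM2}, and the Pontryagin maximum principle in \cite{BB}. We know of no corresponding result for the problem of \cite{TAT}.

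For a constant order, one can prescribe the derivative of a variation and recover the variation by fractional integration. For a variable order this is impossible in general (see \eqref{eq:obs} below), and the validity of the two conditions turns out to depend on the regularity of the order. Let $\mu(t)$ be the largest diagonal value of the orders present. Suppose that each order is H\"older continuous, with exponent $\sigma>0$ in at least one variable, or else that the orders are just continuous and $\sigma=0$. Theorem~\ref{thm:main} improves the main theorem of \cite{TAT} in three ways.
\begin{enumerate}
\item The first-order conditions hold without the assumption that the dual fractional derivatives exist. This is an application of the classical device of du Bois-Reymond.
\item For a $C^2$ Lagrangian, weak minimizers satisfy Legendre's condition wherever $\mu(t)+\sigma>1/2$.
\item If $\sigma>0$, strong minimizers satisfy Weierstrass's condition at the same points. The Lagrangian need only be $C^1$, with no growth condition.
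\end{enumerate}
In Section~\ref{sec:rough} we show, using the left derivative, that no pair $(\mu,\sigma)$ can be added to either range, not even on the line $\mu+\sigma=1/2$.

We borrow three tools from other subjects. The variations are sums of many small bumps, whose long-range effects are cancelled by Beck's partial colouring method \cite{Beck}. They are then superposed by a standard argument of convex integration; see \cite{DS,Kirchheim}. The first counterexample uses the Rudin--Shapiro signs \cite{Rudin}.

\section{Preliminaries}

Throughout, $\|\cdot\|$ is the supremum norm, intervals are nondegenerate, and $C$ denotes a constant that may change from line to line.

\subsection{The fractional calculus of variable order}

An \emph{order} is a continuous function $[a,b]^2\to(0,1)$. We fix two orders $\alpha,\beta$ and a nonzero vector $\gamma=(\gamma_1,\gamma_2)\in[0,1]^2$, and we write
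$$
\kappa(r,s)=\frac{r^{-s}}{\Gamma(1-s)},\qquad r>0,\quad 0<s<1.
$$

\begin{definition}[See \cite{TAT}]
The combined Caputo derivative of $x\in C^1([a,b],\R^d)$ is
$$
Dx(t)={}^CD_\gamma^{\alpha(\cdot,\cdot),\beta(\cdot,\cdot)}x(t)=\int_a^b k(t,\tau)x'(\tau)\,d\tau,
$$
where
$$
k(t,\tau)=
\begin{cases}
\gamma_1\,\kappa(t-\tau,\alpha(t,\tau)),&\tau<t,\\
-\gamma_2\,\kappa(\tau-t,\beta(\tau,t)),&\tau>t.
\end{cases}
$$
\end{definition}

If $\gamma_2=0$ we agree that $\beta=\alpha$, and if $\gamma_1=0$ that $\alpha=\beta$. This does not change $D$. We then set
$$
\mu(t)=\max\{\alpha(t,t),\beta(t,t)\}.
$$

The orders take values in some interval $[\nu_0,\nu_1]\subset(0,1)$. The kernel $k$ is continuous off the diagonal, and $|k(t,\tau)|\le C|t-\tau|^{-\nu_1}$. Hence the integral operator with kernel $k$ and its transpose send bounded functions to continuous ones, and
\begin{equation}\label{eq:bounded}
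\|Dx\|\le C\|x'\|,\qquad \|Dx\|_{L^1}\le C\|x'\|_{L^1}.
\end{equation}
For $s\in[\nu_0,\nu_1]$ we also have
\begin{equation}\label{eq:kappa}
|\partial_s\kappa(r,s)|\le C(1+|\log r|)r^{-s},\qquad |\partial_r\kappa(r,s)|\le Cr^{-s-1}.
\end{equation}

\begin{definition}
Let $0<\sigma\le1$. An order belongs to $H^\sigma$ if
\begin{enumerate}
\item it is H\"older continuous on $[a,b]^2$ with some positive exponent, however small;
\item it is H\"older continuous with exponent $\sigma$ in at least one of its two variables, uniformly with respect to the other.
\end{enumerate}
The class $H^0$ consists of all orders.
\end{definition}

In particular, a H\"older continuous order that depends on only one of its variables belongs to $H^1$.

\subsection{The fractional Herglotz problem}

Let $L=L(t,x,v,z)$ be of class $C^1$ on $[a,b]\times\R^d\times\R^d\times\R$. We denote by $\partial_iL$ its derivative with respect to the $i$th of these four arguments. Fix $x_a\in\R^d$ and $z_a\in\R$. A pair $(x,T)\in C^1([a,b],\R^d)\times(a,b]$ is \emph{admissible} if $x(a)=x_a$ and the solution $z=z_x$ of
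\begin{equation}\label{eq:H}
\dot z(t)=L\bigl(t,x(t),Dx(t),z(t)\bigr),\qquad z(a)=z_a,
\end{equation}
exists on $[a,T]$. The problem is to minimize $z_x(T)$ over admissible pairs. Maximization reduces to this on replacing $z$ by $-z$. We use the notation $[x,z](t)=(t,x(t),Dx(t),z(t))$ and
$$
\lambda(t)=\exp\left(-\int_a^t\partial_4L[x,z](\tau)\,d\tau\right),\qquad p(t)=\lambda(t)\,\partial_3L[x,z](t).
$$

\begin{definition}
An admissible pair $(x,T)$ is a \emph{weak minimizer} if, for some $\e>0$, we have $z_y(S)\ge z_x(T)$ for all admissible $(y,S)$ with $\|y'-x'\|+|S-T|<\e$. It is a \emph{minimizer of radius} $R\in(0,\infty]$ if, for some $\e>0$, the same inequality holds whenever
$$
\|y-x\|+|S-T|<\e\quad\text{and}\quad\|Dy-Dx\|<R.
$$
A minimizer of infinite radius is a \emph{strong minimizer}.
\end{definition}

Global minimizers are strong. By \eqref{eq:bounded}, minimizers of any radius are weak.

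\subsection{Two results on the choice of signs}

We write $|\cdot|_1$ and $|\cdot|_2$ for the $\ell^1$ and $\ell^2$ norms on $\R^n$. The first result is a version of Beck's partial colouring lemma \cite{Beck}, and we include his argument.

\begin{lemma}\label{lem:beck}
Let $u_1,\dots,u_m,v_1,\dots,v_N\in\R^n$, with $|u_i|_1\le n^2$ and $2(2n^3)^m<\exp(n/8)$. There exists $\xi\in\{-1,0,1\}^n$, with at least $n/4$ nonzero entries, such that
$$
|u_i\cdot\xi|\le 1/n,\qquad |v_l\cdot\xi|\le|v_l|_2\sqrt{2\log(4N)}\qquad\text{for all }i,l.
$$
\end{lemma}

\begin{proof}
By Hoeffding's inequality \cite{Hoeffding}, for $v\neq0$ and $s>0$ the proportion of $\xi\in\{-1,1\}^n$ with $v\cdot\xi\ge s|v|_2$ is at most $\exp(-s^2/2)$. Thus at least $2^{n-1}$ sign vectors satisfy all the bounds involving the $v_l$. Divide $[-n^2,n^2]^m$ into $(2n^3)^m$ cubes of side $1/n$. More than $2^n\exp(-n/8)$ of those sign vectors have $(u_i\cdot\xi)_i$ in the same cube. Let $\xi'$ be one of them. By Hoeffding's inequality with $v=\xi'$ and $s=\sqrt n/2$, another one, $\xi''$, differs from $\xi'$ in more than $n/4$ places. Take $\xi=(\xi'-\xi'')/2$.
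\end{proof}

\begin{theorem}[See \cite{Rudin}]\label{thm:RS}
There are signs $\xi_1,\xi_2,\ldots\in\{-1,1\}$ such that
$$
\Bigl|\sum_{n=1}^N\xi_n\cos(n\theta+\theta')\Bigr|\le5\sqrt N
$$
for all $N\ge1$ and all real $\theta,\theta'$.
\end{theorem}

\section{Herglotz's variational principle}\label{sec:main}

We now state the necessary optimality conditions for problem \eqref{eq:H}.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\in H^\sigma$, with $0\le\sigma\le1$, let $(x,T)$ be a weak minimizer, and put $z=z_x$.
\begin{enumerate}
\item[(i)] For every $\tau\in[a,b]$,
\begin{equation}\label{eq:EL}
\int_a^Tk(t,\tau)p(t)\,dt+\int_{\min\{\tau,T\}}^T\lambda(t)\,\partial_2L[x,z](t)\,dt=0.
\end{equation}
Moreover $L[x,z](T)\le0$, with equality if $T<b$.
\item[(ii)] If $L$ is of class $C^2$, then Legendre's condition
\begin{equation}\label{eq:Leg}
w\cdot\partial_3^2L[x,z](t)\,w\ge0\qquad\text{for all }w\in\R^d
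\end{equation}
holds at every $t\in[a,T]$ with $\mu(t)+\sigma>1/2$.
\item[(iii)] If $\sigma>0$ and $(x,T)$ is a minimizer of radius $R\in(0,\infty]$, then Weierstrass's condition
\begin{equation}\label{eq:Wei}
L\bigl(t,x(t),Dx(t)+w,z(t)\bigr)\ge L[x,z](t)+\partial_3L[x,z](t)\cdot w
\end{equation}
holds for all $|w|<R$, at every $t\in[a,T]$ with $\mu(t)+\sigma>1/2$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas about scalar variations. We shall use the following fact, which is seen by approximating $\varphi$ with step functions. If the $f_n$ are uniformly bounded and $\int_a^tf_n\to0$ uniformly in $t$, then
\begin{equation}\label{eq:weak}
\int_a^t\varphi f_n\to0\quad\text{uniformly in $t$, for every continuous }\varphi.
\end{equation}

\begin{lemma}\label{lem:osc}
Let $\alpha,\beta\in H^\sigma$ with $\sigma>0$, and let $I\subset(a,b)$ be a compact interval on which $\mu+\sigma>1/2$. There is $c>0$ such that, for every compact interval $J\subset I$, there are $h_n\in C_c^\infty(\inter J)$ with the following properties:
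\begin{enumerate}
\item[(a)] $h_n(t)\to0$ and $\int_a^tDh_n\to0$, uniformly on $[a,b]$;
\item[(b)] $\limsup\|Dh_n\|\le1$, and $Dh_n\to0$ uniformly on $[a,b]\setminus\inter J$;
\item[(c)] $\liminf\int_J(Dh_n)^2\ge c|J|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vartheta\in(0,1]$ be a H\"older exponent of both orders on $[a,b]^2$. Since $\sigma>0$, we can choose $\mu_*\in(0,1/2)$ with $\mu_*\le\min_I\mu$ and $\mu_*+\sigma>1/2$. Then choose $q>0$ with
$$
12q\le\vartheta,\qquad 3q\le\mu_*+\sigma-1/2.
$$

\emph{Step 1: bumps with frozen orders.}
Fix $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi\ge0$ and $\int\psi=1$. For $s\in[\nu_0,\nu_1]$ put
$$
\Psi_s^+(y)=\int_{-\infty}^y\kappa(y-\tau,s)\psi'(\tau)\,d\tau,\qquad
\Psi_s^-(y)=-\int_y^\infty\kappa(\tau-y,s)\psi'(\tau)\,d\tau.
$$
These functions are uniformly bounded, and $\Psi_s^\pm(y)=0$ for $\pm y\le-1/2$. For $\pm y\ge1$, integration by parts gives
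$$
\Psi_s^\pm(y)=-\frac{s}{\Gamma(1-s)}\int|y-\tau|^{-s-1}\psi(\tau)\,d\tau.
$$

Let $M\ge4$ be a constant, to be fixed shortly, and let $n$ be large. Put $\delta=|J|/(2Mn)$ and take points $t_1,\dots,t_n$ with spacing $M\delta$ in the middle half of $J$. Write $\alpha_j=\alpha(t_j,t_j)$, $\beta_j=\beta(t_j,t_j)$, $\mu_j=\mu(t_j)$, and
$$
\psi_j(t)=\delta^{\mu_j}\psi\Bigl(\frac{t-t_j}\delta\Bigr),\qquad g_j=D\psi_j.
$$
If the orders are replaced by the constants $\alpha_j,\beta_j$, then $g_j$ becomes
$$
G_j(t)=\gamma_1\delta^{\mu_j-\alpha_j}\Psi^+_{\alpha_j}\Bigl(\frac{t-t_j}\delta\Bigr)
+\gamma_2\delta^{\mu_j-\beta_j}\Psi^-_{\beta_j}\Bigl(\frac{t-t_j}\delta\Bigr).
$$
Both powers of $\delta$ are at most $1$, and one with a nonzero coefficient equals $1$. Hence there are $C_0,c_0>0$, independent of $J$, $M$ and $n$, such that
\begin{equation}\label{eq:G}
|G_j(t)|\le C_0\bigl(1+|t-t_j|/\delta\bigr)^{-1-\nu_0},\qquad |G_j|\ge c_0\ \text{ on }U_j,
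\end{equation}
where $U_j$ is one of the two intervals $t_j\pm[\delta,2\delta]$. We can therefore fix $M$ and a constant $C_1$, independent of $J$ and $n$, so that
\begin{equation}\label{eq:Gsum}
\sum_{i\ne j}|G_i|\le\frac{c_0}2\ \text{ on }U_j,\qquad\sum_j|G_j|\le C_1\ \text{ on }[a,b].
\end{equation}

Put $\eta=\delta^{1-q}$ and $\rho=\delta^{1-4q}$. Divide $[a,b]$ into $m\le C/\eta$ intervals $B_i$ of length at most $\eta$, with centres $s_i$. We call $j$ \emph{far} from $B_i$ if $r_{ij}=|s_i-t_j|>\rho$, and \emph{near} otherwise.

\emph{Step 2: near bumps.}
Let $t\in B_i$, let $j$ be near, and let $\tau\in\supp\psi_j$. The order occurring in $k(t,\tau)$ differs from its frozen value by at most $\omega=C\rho^\vartheta$. By \eqref{eq:kappa}, freezing changes the kernel by at most
$$
C\omega\bigl(1+\bigl|\log|t-\tau|\bigr|\bigr)|t-\tau|^{-\mu_j-\omega}.
$$
Integrate this against $|\psi_j'|\le C\delta^{\mu_j-1}$ over an interval of length $\delta$. Since $\delta^{-\omega}\to1$, we get $|g_j(t)-G_j(t)|\le C\rho^\vartheta|\log\delta|$. There are at most $C\rho/\delta$ near indices, and $(1-4q)\vartheta-4q\ge\vartheta/3$. Using also \eqref{eq:G}, we obtain on $B_i$
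\begin{equation}\label{eq:near}
\sum_{j\text{ near}}|g_j-G_j|+\sum_{j\text{ far}}|G_j|
\le C\delta^{\vartheta/3}|\log\delta|+C(\delta/\rho)^{\nu_0}\longrightarrow0.
\end{equation}

\emph{Step 3: far bumps.}
Let $j$ be far from $B_i$ and put $r=r_{ij}$. The rectangle $B_i\times[t_j-\delta,t_j+\delta]$ lies on one side of the diagonal. On it, $r/2\le|t-\tau|\le2r$, and the order occurring in $k$ is at most $\mu_j+Cr^\vartheta$. Since $r^\vartheta|\log r|$ is bounded, $|t-\tau|^{-s}\le Cr^{-\mu_j}$ there, for every value $s$ that this order takes on the rectangle.

If this order has exponent $\sigma$ with respect to $t$, then \eqref{eq:kappa} gives
$$
|k(t,\tau)-k(s_i,\tau)|\le Cr^{-\mu_j}\bigl(\eta^\sigma|\log\delta|+\eta/r\bigr).
$$
If it has exponent $\sigma$ with respect to $\tau$, the same bound holds for $|k(t,\tau)-k(t,t_j)|$. Because $\int\psi_j'=0$, that bound controls $g_j(t)$ and $g_j(s_i)$ separately. As $\|\psi_j'\|_{L^1}\le C\delta^{\mu_j}$, in either case
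$$
|g_j(t)-g_j(s_i)|\le C(\delta/r_{ij})^{\mu_*}\eta^\sigma|\log\delta|+C\eta/r_{ij},\qquad t\in B_i.
$$

Let $v_i(t)\in\R^n$ have entries $g_j(t)-g_j(s_i)$ for far $j$, and $0$ for near $j$. On each side of $s_i$, the $l$th far point is at distance at least $\rho+(l-1)\delta\ge l\delta$. Summing squares, and using $2\mu_*<1$ and the choice of $q$, we find
\begin{equation}\label{eq:far}
|v_i(t)|_2^2\le C\delta^{2\mu_*-1}\eta^{2\sigma}|\log\delta|^2+\frac{C\eta^2}{\delta\rho}\le C\delta^{2q}.
\end{equation}
The same kernel estimate, with $\vartheta$ and $|t-t'|$ in place of $\sigma$ and $\eta$, gives
\begin{equation}\label{eq:net}
|v_i(t)-v_i(t')|_1\le C\delta^{-2}|t-t'|^\vartheta,\qquad t,t'\in B_i.
\end{equation}

\emph{Step 4: the signs.}
We apply Lemma~\ref{lem:beck}. As the vectors $v_l$ we take the $v_i(t)$, with $t$ in a grid of mesh $\delta^{3/\vartheta}$ in each $B_i$. There are at most $C\delta^{-3/\vartheta}$ of them. As the vectors $u$ we take, for each $i$,
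$$
\bigl(g_j(s_i)\mathbf 1_{\{r_{ij}>\rho\}}\bigr)_j\qquad\text{and}\qquad\Bigl(\int_{B_i}g_j\Bigr)_j.
$$
There are $2m=O(n^{1-q})$ of these. Since $\|g_j\|\le C\delta^{\nu_0-1}=o(n)$ by \eqref{eq:bounded}, the lemma applies for large $n$. With the resulting $\xi$, estimates \eqref{eq:far} and \eqref{eq:net} give, on every $B_i$,
$$
\Bigl|\sum_{j\text{ far}}\xi_jg_j\Bigr|\le\frac1n+C\delta^q|\log\delta|^{1/2}+C\delta.
$$
Put $h_n=C_1^{-1}\sum_j\xi_j\psi_j$. By the last estimate and \eqref{eq:near},
$$
\Bigl\|C_1Dh_n-\sum_j\xi_jG_j\Bigr\|\longrightarrow0.
$$
Now (b) follows from \eqref{eq:G} and \eqref{eq:Gsum}. Property (a) holds because $\|h_n\|\le C\delta^{\nu_0}$ and $|\int_a^tDh_n|\le Cm/n+C\eta$. Finally, for large $n$ we have $|Dh_n|\ge c_0/(4C_1)$ on each $U_j$ with $\xi_j\neq0$. These intervals lie in $J$, do not overlap, and have total length at least $n\delta/4=|J|/(8M)$. This proves (c), with $c=c_0^2/(128MC_1^2)$.
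\end{proof}

The next lemma produces variations whose derivative is close to two prescribed values on most of $I$. They replace the classical needle variations.

\begin{lemma}\label{lem:two}
Under the hypotheses of Lemma~\ref{lem:osc}, let $0<\theta\le1$ and $\e>0$. There is $h\in C_c^\infty(\inter I)$ such that
\begin{equation}\label{eq:A}
\begin{gathered}
\|h\|<\e,\qquad\max_t\Bigl|\int_a^tDh\Bigr|<\e,\\
-\theta<Dh<1\ \text{ on }[a,b],\qquad|Dh|<\e\ \text{ on }[a,b]\setminus\inter I,
\end{gathered}
\end{equation}
and $\Phi(h):=\int_I(1-Dh)(\theta+Dh)\,dt<\e$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of $h\in C_c^\infty(\inter I)$ satisfying \eqref{eq:A}. It contains $0$. We show that $\Phi_*=\inf_{\mathcal A}\Phi\ge0$ is zero.

Take $h\in\mathcal A$ and put $f=Dh$ and $g=\min\{1-f,\theta+f\}$. The function $g$ is continuous and positive on $[a,b]$. Since $(1-f)(\theta+f)\le2g$, the Cauchy--Schwarz inequality gives $\int_Ig^2\ge\Phi_*^2/(4|I|)$. Divide $I$ into finitely many intervals $J_l$, so short that the numbers $m_l=\min_{J_l}g$ satisfy $\sum_lm_l^2|J_l|\ge\frac12\int_Ig^2$. Let $h_{l,n}$ be given by Lemma~\ref{lem:osc} for $J_l$, and put
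$$
\tilde h_n=\frac12\sum_lm_lh_{l,n}.
$$
By (b), $|D\tilde h_n|\le g/2+o(1)$ uniformly. The inequalities \eqref{eq:A} are strict on compact sets, so (a) and (b) show that $h+\tilde h_n\in\mathcal A$ for large $n$. Moreover,
$$
\Phi(h+\tilde h_n)=\Phi(h)+\int_I(1-\theta-2f)D\tilde h_n-\int_I(D\tilde h_n)^2.
$$
The middle term tends to $0$ by \eqref{eq:weak}. By (b) and (c),
$$
\Phi_*\le\Phi(h)-\frac c4\sum_lm_l^2|J_l|\le\Phi(h)-\frac{c\,\Phi_*^2}{32|I|}.
$$
Taking the infimum over $h\in\mathcal A$ gives $\Phi_*=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Unless their arguments are shown, the derivatives of $L$ are evaluated at $[x,z](t)$.

(i) Let $h\in C^1([a,b],\R^d)$ with $h(a)=0$. For small $|\e|$ the pair $(x+\e h,T)$ is admissible, and $z_{x+\e h}$ is differentiable in $\e$. Its derivative $\zeta$ at $\e=0$ solves the linearized equation, so
\begin{equation}\label{eq:zeta}
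\lambda(t)\zeta(t)=\int_a^t\lambda\,(\partial_2L\cdot h+\partial_3L\cdot Dh).
\end{equation}
Minimality gives $\zeta(T)=0$. By Fubini's theorem, this says that the left side of \eqref{eq:EL}, a continuous function of $\tau$, is orthogonal to $h'$ in $L^2(a,b)$. As $h'$ is an arbitrary continuous function, \eqref{eq:EL} follows. The assertion on $L[x,z](T)=\dot z(T)$ follows by varying $T$ alone.

(ii) Now $z_{x+\e h}$ is twice differentiable in $\e$. Differentiating \eqref{eq:H} twice, and using the integrating factor $\lambda$, we get
$$
0\le Q(h):=\lambda(T)\frac{d^2}{d\e^2}z_{x+\e h}(T)\Big|_{\e=0}=\int_a^T\lambda\;V\cdot L''V\,dt,
$$
where $V=(h,Dh,\zeta)$ and $L''$ is the Hessian of $L$ in its last three arguments.

Suppose that \eqref{eq:Leg} fails for some $w$, at a point where $\mu+\sigma>1/2$. Put $A=\lambda\,w\cdot\partial_3^2L\,w$. By continuity, there is a compact interval $I\subset(a,T)$ on which $A<0$ and $\mu+\sigma>1/2$. For scalar $h$, and with $\zeta$ associated with $hw$,
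\begin{equation}\label{eq:Q}
Q(hw)\le\int_a^TA\,(Dh)^2+C\bigl(\|h\|+\|\zeta\|\bigr)\bigl(\|h\|+\|\zeta\|+\|Dh\|_{L^1}\bigr).
\end{equation}

If $\sigma>0$, take $h=h_n$ from Lemma~\ref{lem:osc}, with $J=I$. By \eqref{eq:weak} and \eqref{eq:zeta}, the last term of \eqref{eq:Q} tends to $0$. Hence $\limsup Q(h_nw)\le c|I|\max_IA<0$, a contradiction.

If $\sigma=0$, fix $\tau_0\in\inter I$. Let $u_n\in C_c^\infty(\inter I)$ be nonnegative functions of integral $1$ whose supports shrink to $\tau_0$, and put $h_n(t)=\int_a^t(u_n-u_1)$. By \eqref{eq:bounded} and \eqref{eq:zeta}, the last term of \eqref{eq:Q} stays bounded. The functions $Dh_n$ are uniformly bounded outside $I$. For $t\ne\tau_0$,
$$
Dh_n(t)\longrightarrow k(t,\tau_0)-\int_a^bk(t,\tau)u_1(\tau)\,d\tau,
$$
and the last integral is bounded in $t$. Since $\mu(\tau_0)>1/2$, the function $k(\cdot,\tau_0)$ is not square integrable on $I$. Fatou's lemma gives $\int_I(Dh_n)^2\to\infty$. Thus $Q(h_nw)\to-\infty$, again a contradiction.

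(iii) By continuity, it suffices to consider $t_0\in(a,T)$ with $\mu(t_0)+\sigma>1/2$. Fix $|w|<R$ and $0<\theta\le1$, and let $I=[t_0,t_0+l]$ with $l>0$ small. The constants below do not depend on $l$ or $n$. Let $h_n$ be given by Lemma~\ref{lem:two} with $\e=1/n$, and put $y_n=x+h_nw$. Then $\|y_n-x\|\to0$ and $\|Dy_n-Dx\|\le|w|<R$. Define
\begin{align*}
E(t,s)&=L\bigl(t,x(t),Dx(t)+sw,z(t)\bigr)-L[x,z](t),\\
E_n(t)&=L\bigl(t,y_n(t),Dy_n(t),z(t)\bigr)-L[x,z](t).
\end{align*}
We have $E_n(t)-E(t,Dh_n(t))\to0$ uniformly. In particular $E_n\to0$ uniformly outside $I$, and $\limsup\|E_n\|_{L^1}\le Cl$.

On $I$, the distance from $Dh_n$ to $\{-\theta,1\}$ tends to $0$ in measure. In the limit we may therefore replace $E(t,\cdot)$ by the affine function that agrees with it at $-\theta$ and $1$. By \eqref{eq:weak},
\begin{equation}\label{eq:limit}
\int_a^T\lambda E_n\longrightarrow\int_I\lambda(t)\,\frac{\theta E(t,1)+E(t,-\theta)}{1+\theta}\,dt.
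\end{equation}

As long as it exists, $\zeta_n=z_{y_n}-z$ satisfies $\zeta_n(a)=0$ and
$$
\dot\zeta_n=E_n+b_n\zeta_n,\qquad b_n=\int_0^1\partial_4L(t,y_n,Dy_n,z+s\zeta_n)\,ds.
$$
While $|\zeta_n|\le1$, all arguments of $L$ stay in a fixed compact set, so $|b_n|\le C$. For small $l$ and large $n$, Gronwall's inequality shows that $\zeta_n$ exists on $[a,T]$ and that $\|\zeta_n\|\le Cl$. Thus $(y_n,T)$ is admissible, and for large $n$ minimality gives
$$
0\le\lambda(T)\zeta_n(T)=\int_a^T\lambda E_n+\int_a^T\lambda\,(b_n-\partial_4L)\,\zeta_n.
$$
The function $b_n-\partial_4L$ is bounded on $I$. Outside $I$, the arguments of $\partial_4L$ in its two terms differ by at most $Cl+o(1)$. By uniform continuity, $\limsup_n\|b_n-\partial_4L\|_{L^1}\to0$ as $l\to0$. Hence the right side of \eqref{eq:limit} is bounded below by a quantity that is $o(l)$. Dividing by $l$ and letting $l\to0$, we obtain
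$$
\theta E(t_0,1)+E(t_0,-\theta)\ge0.
$$
Dividing by $\theta$ and letting $\theta\to0$ gives \eqref{eq:Wei}.
\end{proof}

\begin{remark}
Part (i) contains the conclusions of \cite[Theorem 3.1]{TAT}. In the notation of that paper for the Riemann--Liouville integrals, the first term of \eqref{eq:EL} is, for $\tau\le T$,
$$
\gamma_1\,{}_\tau I_T^{1-\alpha(\cdot,\cdot)}p(\tau)-\gamma_2\,{}_aI_\tau^{1-\beta(\cdot,\cdot)}p(\tau).
$$
By \eqref{eq:EL}, this combination is automatically of class $C^1$. Differentiating it gives the Euler--Lagrange equation
$$
\lambda\,\partial_2L[x,z]+D_{\overline\gamma}^{\beta(\cdot,\cdot),\alpha(\cdot,\cdot)}p=0\quad\text{on }[a,T].
$$
For $\tau\ge T$, equation \eqref{eq:EL} reads $\gamma_2({}_aI_\tau^{1-\beta(\cdot,\cdot)}-{}_TI_\tau^{1-\beta(\cdot,\cdot)})p=0$. Its derivative is the second Euler--Lagrange equation of \cite{TAT}, and its value at $b$ is the second transversality condition. The first transversality condition holds because $p$ is bounded.
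\end{remark}

\begin{remark}
The restriction $\mu(t)+\sigma>1/2$ is void when $\sigma\ge1/2$. In particular, it is void for H\"older continuous orders that each depend on one variable only. The variations used for (ii) and (iii) leave $T$ unchanged and have compact support in $(a,T)$. These two parts therefore remain valid when any of $T$, $x(T)$ and $x(b)$ is prescribed.
\end{remark}

\section{The case of rough orders}\label{sec:rough}

We now show that the restrictions on $\mu$ and $\sigma$ in Theorem~\ref{thm:main} cannot be relaxed. In the constructions, $d=1$, $a=0$, $x_a=z_a=0$ and $\gamma=(1,0)$, so that $D$ is the left Caputo derivative.

\begin{theorem}\label{thm:sharp}
Let $\mu_0\in(0,1)$. In each of the following cases there are $b>0$, an order $\alpha$ on $[0,b]^2$ with $\alpha(t,t)\equiv\mu_0$, and a $C^\infty$ Lagrangian, such that $(x,T)=(0,b)$ is the unique global minimizer and the stated properties hold.
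\begin{enumerate}
\item[(a)] If $\mu_0\le1/2$: the order is H\"older continuous on $[0,b]^2$ with exponent $1/2-\mu_0$ (continuous, if $\mu_0=1/2$), and $\partial_3^2L[x,z]<0$ on $[0,b/6]$.
\item[(b)] For any $\mu_0$: the order is continuous, $\partial_3^2L[x,z]>0$ on $[0,b]$, and \eqref{eq:Wei} fails for $w=1$ at every point of $[0,b/6]$.
\end{enumerate}
\end{theorem}

We first construct kernels, and recover the orders from them by the next lemma. We write $r=t-\tau$.

\begin{lemma}\label{lem:order}
There are $r_0\in(0,\exp(-4))$ and $s_0>0$, depending on $\mu_0$, with the following property. Let $b\le r_0$, let $K$ be positive and continuous on $\{0\le\tau<t\le b\}$, and put $y=\log(K/\kappa(r,\mu_0))$. Suppose that $|y|<s_0|\log r|$, and that $y/\log r\to0$ uniformly as $r\to0$. Then $K(t,\tau)=\kappa(r,\alpha(t,\tau))$ for an order $\alpha$ with $\alpha(t,t)\equiv\mu_0$.

Suppose, in addition, that $K=\kappa(r,\mu_0)+W$, where $|W|\le\kappa(r,\mu_0)/2$ and the extension of $W$ by zero is $\sigma$-H\"older on $[0,b]^2$. Then $\alpha$ is $\sigma$-H\"older on $[0,b]^2$.
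\end{lemma}

\begin{proof}
Let $s_0=\min\{\mu_0,1-\mu_0\}/4$. For $r<1$ and $|s-\mu_0|\le2s_0$ we have $\partial_s\log\kappa(r,s)=|\log r|+O(1)$. Choose $r_0$ so that this is at least $|\log r|/2$ for $r\le r_0$. For such $r$, and for $|y|<s_0|\log r|$, the equation $\kappa(r,s)=\exp(y)\kappa(r,\mu_0)$ has a unique solution $s=A(r,y)$ with $|s-\mu_0|<2s_0$. The function $A$ is smooth, and implicit differentiation gives
$$
|A-\mu_0|\le\frac{2|y|}{|\log r|},\qquad|\partial_yA|\le1,\qquad|\partial_rA|\le\frac{|y|}r.
$$
Put $\alpha=A(r,y(t,\tau))$ for $\tau<t$, and $\alpha=\mu_0$ for $\tau\ge t$. The first bound shows that $\alpha$ is continuous.

Under the additional hypothesis, $y=\log(1+\Gamma(1-\mu_0)r^{\mu_0}W)$, so $|y|\le C|W|\le Cr^\sigma$. Take two points at $\ell^1$-distance $\varrho$, with data $(r,W,y)$ and $(r',W',y')$, where $r'\le r$. If $r'\le\varrho$, then $r\le2\varrho$, and $|\alpha-\mu_0|\le C\varrho^\sigma$ at both points. If $r'>\varrho$, then $r\le2r'$, and the two values of $\alpha$ differ by at most
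$$
|y|\frac\varrho{r'}+|y-y'|\le C|W|\frac\varrho{r'}+C|W-W'|\le C\varrho^\sigma.
$$
This proves the last assertion.
\end{proof}

From now on we fix $b=3\ell\le r_0$ so small that $1+2\log|\log r|<s_0|\log r|$ on $(0,b]$. We also fix a smooth $\chi:[0,b]\to[0,1]$, equal to $1$ on $[0,\ell/2]$ and to $0$ on $[\ell,b]$. Constants $C$ depend only on $\mu_0$ and $\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Put $\sigma=1/2-\mu_0$. We construct an order for which, with some constant $\Lambda$,
\begin{equation}\label{eq:obs}
\|Dx\|_{L^2(0,\ell)}\le\Lambda\|Dx\|_{L^2(\ell,2\ell)}\qquad\text{for all }x\in C^1[0,b].
\end{equation}

\emph{Step 1: the order.}
Let $k_0(r)=\kappa(r,\mu_0)$ if $\mu_0<1/2$, and $k_0(r)=\kappa(r,1/2)/\log^2r$ if $\mu_0=1/2$. In both cases $k_0$ is positive and decreasing on $(0,b]$. For $i\ge0$ and $n\ge1$, put $t_i=2\ell(1-2^{-i})$, $\omega_i=16^i\pi/\ell$, and
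$$
e_{i,n}(t)=(2^{i+1}/\ell)^{1/2}\sin\bigl(n\omega_i(t-t_i)\bigr)\quad\text{on }[t_i,t_{i+1}],
$$
with $e_{i,n}=0$ elsewhere. These functions are Lipschitz and orthonormal, and the $e_{0,n}$ form a basis of $L^2(0,\ell)$. With the signs of Theorem~\ref{thm:RS}, define for $i,j\ge0$
\begin{align*}
P_{ij}(t,s)&=\sum_{2^j\le n<2^{j+1}}\xi_n\,e_{i+1,n}(t)\,e_{i,n}(s),\\
W_{ij}(t,\tau)&=\int_0^bk_0(r)P_{ij}(t,\tau+r)\,dr.
\end{align*}
The function $W_{ij}$ is Lipschitz, and it vanishes unless $\tau<t_{i+1}<t$.

Write $\Omega=2^j\omega_i$. By Theorem~\ref{thm:RS} and summation by parts,
$$
\Bigl|\sum_{2^j\le n<2^{j+1}}\xi_nn^\nu\cos(n\theta+\theta')\Bigr|\le C2^{j/2+\nu j},\qquad\nu=-1,0,1.
$$
It follows that each of the functions $g=P_{ij}(t,\cdot)$, $\Omega^{-1}\partial_tP_{ij}(t,\cdot)$ and $\Omega^{-1}\partial_sP_{ij}(t,\cdot)$ is bounded by $C2^{i+j/2}$, and that its integral over any interval is bounded by $C2^{i+j/2}/\Omega$. Split the integral $\int_0^bk_0(r)g(\tau+r)\,dr$ at $r=1/\Omega$, and apply the second mean value theorem to the part $r>1/\Omega$. Since $k_0(1/\Omega)/\Omega\le\int_0^{1/\Omega}k_0$, we get almost everywhere
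$$
|W_{ij}|+\Omega^{-1}|\nabla W_{ij}|\le C2^{i+j/2}\int_0^{1/\Omega}k_0\le
\begin{cases}
C2^{-i}\Omega^{-\sigma},&\mu_0<1/2,\\
C2^{-i}(j+1)^{-2},&\mu_0=1/2.
\end{cases}
$$
Here we used that $2^{i+j/2}\Omega^{-1/2}$ is a constant multiple of $2^{-i}$. Thus $W_i=\sum_jW_{ij}$ converges uniformly, and $\|W_i\|\le C2^{-i}$. If $\mu_0<1/2$, its values at two points at distance $\varrho$ differ by at most
$$
C2^{-i}\sum_j(2^j\omega_i)^{-\sigma}\min\{1,2^j\omega_i\varrho\}\le C2^{-i}\varrho^\sigma.
$$
Put $W=\sum_ic_iW_i$ with $c_i=c_0(3/2)^i$, where $c_0>0$ is so small that $\|W\|\le k_0(b)/2$. Then $W$ is continuous, vanishes for $\tau\ge t$, and is $\sigma$-H\"older if $\sigma>0$. Lemma~\ref{lem:order} gives an order with the required regularity whose kernel is $k_0(t-\tau)+W(t,\tau)$.

\emph{Step 2: proof of \eqref{eq:obs}.}
Let $f(s)=\int_0^sk_0(s-\tau)x'(\tau)\,d\tau$. By Fubini's theorem, $\int W_{ij}(t,\tau)x'(\tau)\,d\tau=\int P_{ij}(t,s)f(s)\,ds$. Hence $Dx=f$ on $[0,\ell]$, and
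$$
\langle Dx,e_{i+1,n}\rangle=\langle f,e_{i+1,n}\rangle+c_i\xi_n\langle f,e_{i,n}\rangle.
$$
The numbers $F_i=(\sum_n\langle f,e_{i,n}\rangle^2)^{1/2}$ therefore satisfy
$$
F_0=\|Dx\|_{L^2(0,\ell)},\qquad c_iF_i\le F_{i+1}+\|Dx\|_{L^2(\ell,2\ell)},\qquad F_i\le\|f\|_{L^2}.
$$
Since $c_i\to\infty$, the series $\Lambda=\sum_i(c_0\cdots c_i)^{-1}$ converges. Iterating the middle inequality gives \eqref{eq:obs}.

\emph{Step 3: the Lagrangian.}
Take
$$
L(t,x,v,z)=x^2+\Lambda^2(1-\chi(t))v^2-\chi(t)\frac{v^2}{1+v^2}-2.
$$
The pair $(0,b)$ has cost $-2b=-6\ell$. If $T<2\ell$, then $z_x(T)\ge-5\ell$. If $T\ge2\ell$, then \eqref{eq:obs} gives $z_x(T)\ge\int_0^Tx^2-2T$. Thus $(0,b)$ is the unique global minimizer. Along it, $\partial_3^2L=-2$ on $[0,\ell/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
\emph{Step 1: the order.}
Put $\delta_n=2^{-n}\ell$ and $w_n=2^{-8n}\ell$, and consider the hat functions
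$$
\varphi_{n,j}(\tau)=\max\{0,1-|\tau/\delta_n-j|\},\qquad1\le j\le2^n-1.
$$
Let $n_0\ge2$ be large. For $n\ge n_0$ and $1\le j\le2^n-2$, we call $[(j+1)\delta_n,(j+1)\delta_n+w_n]$ a \emph{window of level $n$}. Let $s_{n,j}$ be the hat function of height $1$ supported on this window, with its peak at the midpoint. Define
$$
W(t,\tau)=\sum_{n\ge n_0}\ \sum_{j=1}^{2^n-2}n^3\delta_n^{-\mu_0}s_{n,j}(t)\varphi_{n,j}(\tau).
$$
At a given point, at most one term of level $n$ is nonzero, and only if $0<r<3\delta_n$. So $W$ is continuous for $r>0$, vanishes for $r\ge3\delta_{n_0}$, and satisfies $0\le W\le C|\log r|^3r^{-\mu_0}$. For all large $n_0$, Lemma~\ref{lem:order} gives an order with kernel $\kappa(r,\mu_0)+W$. For this order,
$$
Dx=f+g,\qquad g=\sum_{n\ge n_0}\ \sum_{j=1}^{2^n-2}n^3\delta_n^{-\mu_0}\Delta_{n,j}\,s_{n,j},\qquad\Delta_{n,j}=\int\varphi_{n,j}\,x',
$$
where $f$ is the left Caputo derivative of $x$ of constant order $\mu_0$. The series converges uniformly, because $|\Delta_{n,j}|\le\delta_n\|x'\|$. Let $g_n$ be the sum of its terms of level at most $n$, with $g_{n_0-1}=0$.

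Windows are dyadic subintervals of $[0,\ell]$, so two of them are nested or do not overlap. On a window $S$ of level $n$, the function $g_{n-1}$ is affine, and $g_n$ is affine on each half. At most $1+w_n/\delta_m$ windows of level $m>n$ lie in $S$. Therefore
\begin{equation}\label{eq:sparse}
|\{t\in S:g(t)\ne g_n(t)\}|\le|S|\sum_{m>n}\bigl(2^{-8(m-n)}+2^{-7m}\bigr)\le\frac{|S|}{200}.
\end{equation}

Choose $F\in C^\infty(\R)$ such that
\begin{itemize}
\item $F(v)=v^2$ near $0$, and $F(1)<0$;
\item $F(v)\ge\max\{-1/10,\exp|v|-8\}$ for all $v$;
\item $F(v)\ge0$ if $|v-1|\ge1/8$, and $F(v)\ge1$ if also $|v|\ge1/8$.
\end{itemize}
We claim that, for suitable $n_0$ and $\e_0>0$,
\begin{equation}\label{eq:claim}
\int_0^\ell F(Dx)\,dt\ge0\qquad\text{whenever }\|x\|_{L^2(0,\ell)}\le\e_0.
\end{equation}
In the next two steps we assume that $\|x\|_{L^2(0,\ell)}\le\e_0$ and that the integral is negative.

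\emph{Step 2: $f$ is small.}
Put $N=\max_{[0,\ell]}|f|$. We have $\int_0^\ell\exp|Dx|\le8\ell$. For $n\ge2$, the subset of $[0,\ell]$ where $|Dx|>10n$ thus has measure at most $8\ell\exp(-10n)\le w_n/200$. By \eqref{eq:sparse}, on a window $S$ of level $n$ we have $|g_n|\le10n+N$ outside a set of measure $|S|/100$. As $g_n$ is affine on each half, $|g_n|\le2(10n+N)$ on all of $S$. The coefficient of $s_{n,j}$ is the value of $g_n$ at the midpoint minus the mean of its values at the ends. Hence
$$
m_n':=\max_{j\le2^n-2}|\Delta_{n,j}|\le4(10n+N)n^{-3}\delta_n^{\mu_0},\qquad n\ge n_0.
$$
Let $m_n=\max_{j\le2^n-1}|\Delta_{n,j}|$ for $n\ge1$, and $m_0=0$. From
$$
\varphi_{n,j}=\tfrac12\varphi_{n+1,2j-1}+\varphi_{n+1,2j}+\tfrac12\varphi_{n+1,2j+1}
$$
we get $m_n\le\frac32m_{n+1}'+\frac12m_{n+1}$. Multiply by $\delta_n^{-\mu_0}\le\delta_{n+1}^{-\mu_0}$ and sum. The sums are finite because $x\in C^1$, so
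\begin{equation}\label{eq:tail}
\sum_{n\ge n_0}\delta_n^{-\mu_0}m_n\le3\sum_{n>n_0}\delta_n^{-\mu_0}m_n'\le\frac{C(1+N)}{n_0}.
\end{equation}

Integration by parts shows that $\Delta_{n,j}$ is the difference of the means of $x$ over two adjacent dyadic intervals of length $\delta_n$. In particular, $m_n\le2\delta_n^{-1/2}\e_0$. Also, the mean over a dyadic interval of length $\delta_n$ differs from the mean over either half by at most $m_{n+1}/2$. Telescoping, we get
$$
|x(t)-x(\tau)|\le\sum_{i\ge n}m_i\qquad\text{for }t,\tau\in[0,\ell]\text{ with }|t-\tau|\le\delta_n.
$$
We insert this in the formula, also obtained by integration by parts,
$$
\Gamma(1-\mu_0)f(t)=\frac{x(t)-x(0)}{t^{\mu_0}}+\mu_0\int_0^t\frac{x(t)-x(\tau)}{(t-\tau)^{1+\mu_0}}\,d\tau,
$$
and split the integral according to $\delta_{n+1}<t-\tau\le\delta_n$. With \eqref{eq:tail}, this gives
$$
N\le C\sum_{n\ge1}\delta_n^{-\mu_0}m_n\le\frac{C(1+N)}{n_0}+C\e_0\sum_{n<n_0}\delta_n^{-\mu_0-1/2}.
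$$
Fix $n_0$ large and then $\e_0$ small, both independently of $x$, so that this forces $N\le1/8$.

\emph{Step 3: $g$ cannot concentrate near the values $0$ and $1$.}
Call a window $S$ of level $n$ \emph{high} if $\max_S|g_n|>1/2$. If $|g_n(t)|>1/2$, then $t$ is interior to a high window of level at most $n$, as one sees by taking the least such $n$. Consequently, the maximal high windows cover $\{|g|>1/2\}$. They do not overlap, and $|g_{n-1}|\le1/2$ on a maximal high window $S$ of level $n$.

On the left half of such an $S$, the function $g_n$ runs affinely from a value in $[-1/2,1/2]$ to a value outside that interval. Put
$$
\mathcal G=\{y\in\R:|y|\ge1/4,\ |y-1|\ge1/4\}.
$$
The set $\mathcal G$ occupies at least a third of any interval with an endpoint at $1/2$ or $-1/2$. It therefore occupies at least a third of any interval containing one of these points. Thus $g_n\in\mathcal G$ on a subset of $S$ of measure at least $|S|/6$. By \eqref{eq:sparse}, $g\in\mathcal G$ on a subset of measure at least $|S|/7$. There $F(Dx)\ge1$, because $|f|\le1/8$.

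On the other hand, $F(Dx)<0$ implies $g>3/4$, which happens only in the maximal high windows. Summing over these windows,
$$
\int_0^\ell F(Dx)\,dt\ge\sum_S\Bigl(\frac17-\frac1{10}\Bigr)|S|\ge0.
$$
This contradiction proves \eqref{eq:claim}.

\emph{Step 4: the Lagrangian.}
Let $M=\ell/(10\e_0^2)$. By \eqref{eq:claim} and the bound $F\ge-1/10$, we have $\int_0^\ell(Mx^2+F(Dx))\,dt\ge0$ for every $x\in C^1[0,b]$. Take
$$
L(t,x,v,z)=(M+1)x^2+F(v)+(1-\chi(t))v^2-2.
$$
The pair $(0,b)$ has cost $-6\ell$. If $T<\ell$, then $z_x(T)\ge-3\ell$. If $T\ge\ell$, then $z_x(T)\ge\int_0^Tx^2-2T$, because $F(v)+v^2\ge0$. Hence $(0,b)$ is the unique global minimizer. Along it, $\partial_3^2L\ge2$. For $t\le\ell/2$ and $w=1$, inequality \eqref{eq:Wei} would say that $F(1)\ge0$, which is false.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix $\mu_0\in(0,1)$ and $\sigma\in[0,1]$. Consider all problems \eqref{eq:H}, on any interval and with any $\gamma\neq0$, that have a $C^\infty$ Lagrangian, orders in $H^\sigma$, and $\mu\equiv\mu_0$.
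\begin{enumerate}
\item Legendre's condition holds along every global minimizer of every such problem if and only if $\mu_0+\sigma>1/2$.
\item Weierstrass's condition, for all $w$, holds along every global minimizer of every such problem if and only if $\mu_0+\sigma>1/2$ and $\sigma>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If $\mu_0+\sigma\le1/2$, the order of Theorem~\ref{thm:sharp}(a) belongs to $H^\sigma$. Legendre's condition fails for that problem, and so does Weierstrass's, which implies it. For $\sigma=0$, Weierstrass's condition fails by Theorem~\ref{thm:sharp}(b).
\end{proof}

\begin{remark}
The counterexamples use $\gamma=(1,0)$. We do not claim that the ranges in Corollary~\ref{cor:iff} are exact for every other fixed value of $\gamma$.
\end{remark}

\section{Illustrative examples}

We give two modifications of \cite[Example 1]{TAT}, both on $[0,3]$ and with any $\gamma\ne0$. In each, the constant trajectory $\overline x\equiv1$ has $\partial_2L=\partial_3L=0$ and produces
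$$
\overline z(t)=\exp(t)-(t+1)^2.
$$
This function attains its minimum at the positive root $\overline T\approx1.678$ of $\exp(T)=2T+2$. Hence $(\overline x,\overline T)$ satisfies all the necessary conditions of \cite{TAT}.

\begin{example}
Consider
$$
\dot z(t)=\cos\bigl(Dx(t)\bigr)+z(t)+t^2-2,\qquad x(0)=1,\quad z(0)=0.
$$
Assume only that the orders are continuous and that $\mu(t)>1/2$ for some $t\in[0,\overline T]$. Since $\partial_3^2L[\overline x,\overline z]\equiv-1$, Theorem~\ref{thm:main}(ii) shows that $(\overline x,\overline T)$ is not a weak minimizer.
\end{example}

\begin{example}
Consider now
$$
\dot z(t)=\bigl(Dx(t)\bigr)^2-\bigl(Dx(t)\bigr)^4+z(t)+t^2-1,\qquad x(0)=1,\quad z(0)=0,
$$
with the orders
$$
\alpha(t,\tau)=\frac{1+|t-1|^{1/100}}{10},\qquad\beta(t,\tau)=\frac{1+|t-\tau|^{1/2}}{10}.
$$
Both belong to $H^{1/2}$, the first because it does not depend on $\tau$. For every admissible $(y,S)$,
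$$
z_y(S)=\overline z(S)+\int_0^S\exp(S-t)\bigl((Dy)^2-(Dy)^4\bigr)\,dt,
$$
so $(\overline x,\overline T)$ is a minimizer of radius $1$. It satisfies Legendre's condition strictly. Condition \eqref{eq:Wei} reads $w^2-w^4\ge0$, and fails for $|w|>1$. By Theorem~\ref{thm:main}(iii), the pair is not a minimizer of any radius $R>1$. In particular, it is not a strong minimizer.
\end{example}

\end{document}
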